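# Compound probability inequalities for iterated conditionals under coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trivalent iterated conditionals of Cooper–Calabrese, de Finetti and Farrell violate the compound probability theorem, but the first two violate it in one direction only. We ask which inequalities between products of probabilities of basic and iterated conditionals hold for every coherent assessment. For conditional events that can be true, such an inequality is valid as soon as it holds up to a constant factor, and it is decided by counting the conditionals that each event refutes. Our main result extends this test to Gilio–Sanfilippo conjunctions that occur on the smaller side and whose conjuncts can be true together. Neither restriction can be dropped in general. For two conditionals that can be true together, we deduce the least product upper bound for the Gilio–Sanfilippo iterated conditional. We also prove that valid product inequalities of bounded size do not generate all the others by multiplication. Finally, we determine the pairs of trivalent truth tables, extending the classical ones, that satisfy either half of the compound probability theorem. When the conjunction is commutative, the worst-case error in that theorem is at least $(5\sqrt5-11)/2$, and exactly two pairs attain this value.

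## 1. Introduction

Conditionals whose antecedent and consequent are themselves conditionals are studied in probability theory, philosophical logic and knowledge representation. One tradition treats them as three-valued objects (see [8, 13]). Another treats them as conditional random quantities. The latter was developed under coherence by Gilio and Sanfilippo [11, 12] and is related to work of McGee [17] and Kaufmann [16].

Castronovo and Sanfilippo [6] compared eight notions of iterated conditioning. One of their requirements, property P3, is the compound probability theorem $z=x\mu$. Here $x$, $\mu$ and $z$ are the values assessed for $A|H$, $(B|K)|(A|H)$ and $(A|H)\wedge(B|K)$. The three trivalent notions fail it. Under logical independence their coherent ranges are as follows [6, Theorems 4, 6, 8], where $T_0^H$ is the Hamacher product:

- Cooper–Calabrese: $x\mu\le z\le\max\{x,\mu\}$;
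- de Finetti: $0\le z\le x\mu$;
- Farrell: $0\le z\le T^H_0(x,\mu)$.

Thus the first notion keeps one half of P3, the second keeps the other half, and the third keeps neither. This suggests the following question: *which inequalities between products of probabilities of basic and iterated conditionals are imposed by coherence?*

We say that an event refutes a conditional event if it is compatible with its falsity but not with its truth. For conditional events that can be true, a product inequality is valid exactly when every event refutes at least as many factors on the smaller side as on the larger side, counted with their exponents (Theorem 1). From this test we obtain three groups of results.

1. We describe the valid chain rules $P(Y)\le P(X_1)\cdots P(X_n)$. In the worst case, deriving them by multiplication requires alternating inequalities of degree $\log_2n+O(\log\log n)$. The compound probability theorem and monotonicity reach only degree 2 (Theorems 2 and 3).
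2. We decide both halves of P3 for all $3^{10}$ pairs of trivalent truth tables that extend the classical ones. For commutative conjunctions we find the best uniform approximation to P3 (Theorems 4 and 5).
3. We extend the test to Gilio–Sanfilippo conjunctions on the smaller side, when their conjuncts can be true together (Theorem 6). Their previsions are sums of products, so constant factors could be expected. Such factors do appear when either restriction is removed.

Concerning earlier work, identities among conditional probabilities were studied by Morton [18]. Lower bounds for a single conclusion are closely related to Adams's preservation of positive probability [2]. Product inequalities that hold up to a constant are known in other settings as bounded ratios [15]. Baldi and Kummer [3] characterized them on arbitrary semialgebraic subsets of the positive orthant, without determining the constants. The alternating products used below appear as the $u$-variables of the permutohedron in [14], and their sign expresses the classical complete alternation of the logarithm (see [4]). Theorem 1 could be assembled from these sources, so we regard it as a tool and give a short direct proof. To our knowledge, Theorems 3–6 are new.

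Section 2 collects the preliminary notions and Section 3 proves the test. Sections 4, 5 and 6 contain the three groups of results, and Section 7 summarizes them. Two computations are deferred to the Appendix.

## 2. Preliminary notions and results

### 2.1. Conditional events and coherence

All events belong to a finite Boolean algebra, identified with the subsets of its set $\Omega$ of constituents. We say that $E$ *meets* $H$ if $EH\ne\emptyset$, and *misses* $H$ otherwise.

The conditional event $X=E|H$ is true (T) on $X^+=EH$, false (F) on $X^-=\bar EH$, and void (V) on $\bar H$. **We always assume $X^+\neq\emptyset$.** We call $X$ *proper* if also $X^-\ne\emptyset$. The Goodman–Nguyen inclusion $X\subseteq Y$ means $X^+\subseteq Y^+$ and $Y^-\subseteq X^-$. It implies $P(X)\le P(Y)$, which we call *monotonicity*.

A strictly positive distribution $p$ on $\Omega$ gives the assessment $P(E|H)=p(EH)/p(H)$. We use the known fact that the coherent assessments are exactly the limits of such assessments. It follows from their representation by a finite sequence of distributions $p_0,p_1,\dots$ [7], by normalizing $\sum_k\varepsilon^kp_k$ and letting $\varepsilon\to0$.

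### 2.2. Compound and iterated conditionals

Let $X=A|H$ and $Y=B|K$. We name the nine *cells* by the truth values of $X$ and $Y$; for instance, $\mathrm{TV}=AH\bar K$.

The conjunction $X\wedge_KY$ is true on TT, false on $X^-\vee Y^-$, and void elsewhere. The *quasi conjunction* of a family is false where some member is false, void where all members are void, and true elsewhere. For two members it is written $X\wedge_SY$. Of the Łukasiewicz and Bochvar conjunctions $\wedge_L$ and $\wedge_B$ we only use that they are conditional events which are true on TT. The trivalent iterated conditionals of [6] are
$$Y|_CX=B|(K(\bar H\vee A)),\qquad Y|_{dF}X=B|AHK,\qquad Y|_FX=AHBK|(AHK\vee\bar H\bar BK).$$
The first is paired with $\wedge_S$ and the other two with $\wedge_K$.

Let $\mathcal F=\{X_1,\dots,X_n\}$ with $X_i=E_i|H_i$, and put $H_S=\bigvee_{i\in S}H_i$. We write $\mathscr C(\mathcal F)$ for the Gilio–Sanfilippo conjunction, and $x_S$ for the prevision of the conjunction of the subfamily indexed by $S$. Once the assessment is extended to all conditional events of the algebra, coherence gives ([12]; see [10, formula (8)])
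$$x_\emptyset=1,\qquad x_S=\sum_\omega P(\omega|H_S)\,x_{S(\omega)}.\tag{1}$$
The sum runs over the constituents $\omega\in H_S$ at which no $X_i$ with $i\in S$ is false, and $S(\omega)$ consists of the $i\in S$ for which $X_i$ is void at $\omega$. Hence $\mathbb P[\mathscr C(\mathcal F)]$ is a polynomial in conditional probabilities. We write $X\wedge_{gs}Y$ for $\mathscr C(\{X,Y\})$.

For $i\in\{K,L,B,S,gs\}$, the iterated conditional $Y|_iX$ is the random quantity $X\wedge_iY+\mu_i(\bar A|H)$, where $\mu_i$ is its prevision. We only use the following consequence [6, Section 6.3]:
$$\mu_i=\mathbb P(X\wedge_iY)/P(X)\qquad\text{when }P(X)>0.\tag{2}$$

### 2.3. Product inequalities

**Definition 1.** A *product inequality* is a relation
$$\prod_iP(X_i)^{a_i}\le\prod_jP(Y_j)^{b_j}\tag{3}$$
with finitely many factors and real exponents $a_i,b_j>0$. It is *valid* if it holds for every coherent assessment. It is *valid up to a constant* if it becomes valid when the right side is multiplied by some $M<\infty$. Its *quotient* $Q$ is the right side divided by the left side, as a function of the positive distribution $p$.

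By continuity, it suffices to check validity on positive distributions. By (1), this remains true when previsions of conjunctions are allowed as factors.

**Definition 2.** An event $U$ *refutes* $X$ if it meets $X^-$ and misses $X^+$. We put $r_X(U)=1$ in this case and $r_X(U)=0$ otherwise. The *balance* of (3) is the function
$$c(U)=\sum_ia_i\,r_{X_i}(U)-\sum_jb_j\,r_{Y_j}(U).$$

## 3. Product inequalities among conditional events

Given a positive $p$, let $\omega_1,\omega_2,\dots$ be independent constituents with distribution $p$, and put $U_n=\{\omega_1,\dots,\omega_n\}$. Given an event $U$ and $0<\varepsilon\le1$, let $p_{U,\varepsilon}$ be the distribution proportional to $1$ on $U$ and to $\varepsilon$ elsewhere.

**Lemma 1.** Let $X=E|H$.

(a) For every positive $p$, we have $-\log P(X)=\sum_{n\ge1}\frac1n\mathbb E[r_X(U_n)]$.

(b) Under $p_{U,\varepsilon}$, the ratio $P(X)/\varepsilon^{r_X(U)}$ has a finite positive limit as $\varepsilon\to0$.

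*Proof.* (a) We have $\mathbb E[r_X(U_n)]=(1-p(EH))^n-(1-p(H))^n$. Now use $\sum_ns^n/n=-\log(1-s)$.

(b) If $U$ meets $EH$, then $P(X)$ has a positive limit. If $U$ misses $H$, then $P(X)$ is constant. Otherwise $U$ refutes $X$, and $P(X)/\varepsilon\to|EH|/|UH|$. ∎

It follows that the quotient and the balance determine each other:
$$\log Q(p)=\sum_{n\ge1}\frac{\mathbb E[c(U_n)]}n,\qquad c(U)=\lim_{\varepsilon\to0}\frac{\log Q(p_{U,\varepsilon})}{\log(1/\varepsilon)}.\tag{4}$$

A *ranking function* [20] is here a map $\kappa:\Omega\to[0,\infty)$ with minimum $0$. One sets $\kappa(E)=\min_E\kappa$ and $\kappa(E|H)=\kappa(EH)-\kappa(H)$.

**Theorem 1.** For a product inequality (3), the following are equivalent:

(i) it is valid;

(ii) it is valid up to a constant;

(iii) $c(U)\ge0$ for every event $U$;

(iv) $\sum_ia_i\kappa(X_i)\ge\sum_jb_j\kappa(Y_j)$ for every ranking function $\kappa$.

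*Proof.* Clearly (i) implies (ii). The second formula in (4) shows that (ii) implies (iii), and the first shows that (iii) implies (i).

The event $\{\kappa\le t\}$ refutes $E|H$ exactly when $\kappa(H)\le t<\kappa(EH)$. Hence $\kappa(X)=\int_0^\infty r_X(\{\kappa\le t\})\,dt$, and (iii) implies (iv). Conversely, $c(\emptyset)=0$, and for $U\neq\emptyset$ we apply (iv) with $\kappa=0$ on $U$ and $\kappa=1$ elsewhere. ∎

**Example 1.** Let $A_1,\dots,A_n$ be events of which at most one can be false, with no other logical relation. Label the constituent $A_1\cdots A_n$ by $0$ and the constituent $\bar A_i$ by $i$. Given a directed graph without loops on $\{1,\dots,n\}$, put $X_i=A_i|\bigwedge_{j\to i}A_j$.

An event $U$ refutes $X_i$ exactly when $0\notin U$, $i\in U$, and $j\to i$ for every other $j\in U$. Such a $U$ also refutes $A_1\cdots A_n$. Therefore
$$P(A_1\cdots A_n)^a\le\prod_{i=1}^nP\Big(A_i\,\Big|\bigwedge_{j\to i}A_j\Big)\tag{5}$$
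is valid if and only if $a$ is at least the size of every set of vertices pairwise joined in both directions.

In particular, (5) holds with $a=1$ for every *tournament*, that is, when each pair of vertices carries exactly one arc. A transitive tournament gives the usual chain rule, with equality. A cycle of length three gives
$$P(A_1A_2A_3)\le P(A_1|A_2)\,P(A_2|A_3)\,P(A_3|A_1).\tag{6}$$

**Remark 1.** With integer exponents and explicitly listed constituents, deciding validity is coNP-complete. Condition (iii) gives membership, and Example 1 reduces the clique problem to non-validity.

## 4. Chain rules

### 4.1. Upper and lower chain rules

When one side consists of a single factor, the test takes a simple form.

**Theorem 2.** Let $Y,X_1,\dots,X_n$ be proper conditional events.

(a) The inequality $P(Y)\le\prod_iP(X_i)$ is valid if and only if $Y\subseteq X_i$ for all $i$ and, whenever $i\ne j$, either $X_i^-\subseteq X_j^+$ or $X_j^-\subseteq X_i^+$.

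(b) The inequality $\prod_iP(X_i)\le P(Y)$ is valid if and only if there are distinct indices $i_1,\dots,i_s$ such that, with $D_0=Y^+$ and $D_l=D_{l-1}\vee X_{i_l}^-$,
$$X_{i_l}^+\subseteq D_{l-1}\quad(l=1,\dots,s),\qquad Y^-\subseteq D_s.$$

*Proof.* (a) By Theorem 1, validity means that $r_{X_i}\le r_Y$ for every $i$ and that no event refutes two factors.

The inclusion $Y\subseteq X_i$ gives $r_{X_i}\le r_Y$. For the converse, evaluate $r_{X_i}\le r_Y$ at each constituent of $X_i^-$ and at the complement of $X_i^+$.

Some event refutes both $X_i$ and $X_j$ exactly when the complement of $X_i^+\vee X_j^+$ meets both $X_i^-$ and $X_j^-$. This is the negation of the stated condition.

(b) Assume validity. As long as $Y^-\not\subseteq D_l$, the event $\bar D_l$ refutes $Y$, and hence refutes some $X_i$. This index is new, because $X_i^-\not\subseteq D_l$, and we take it as $i_{l+1}$.

Conversely, the conditions give $X_{i_l}\subseteq D_{l-1}|D_l$ and $D_0|D_s\subseteq Y$. Thus
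$$\prod_iP(X_i)\le\prod_lP(D_{l-1}|D_l)=P(D_0|D_s)\le P(Y).\qquad∎$$

Part (b) is in the spirit of Adams [2], and we claim no novelty for it. Its proof shows that lower chain rules follow from monotonicity and the compound probability theorem. Upper chain rules behave differently.

### 4.2. The order of a valid inequality

We call a product inequality *derivable* from others if its quotient is a product of nonnegative powers of their quotients. The others may involve auxiliary events from a finer finite algebra. By (4), derivability means that the balance is a nonnegative linear combination of their balances. Identities, such as the compound probability theorem for events, have quotient $1$ and may be used freely.

Let $k\geq1$, let $E_0\ne\emptyset,E_1,\dots,E_k$ be events, and put $E_S=\bigvee_{l\in S}E_l$ for $S\subseteq\{1,\dots,k\}$. The *alternating inequality of degree $k$* is
$$\prod_{|S|\text{ odd}}P\big(E_0|(E_0\vee E_S)\big)\le\prod_{|S|\text{ even}}P\big(E_0|(E_0\vee E_S)\big).$$
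By inclusion–exclusion, its balance is the indicator of the *box of degree $k$*
$$\{U:\ U\text{ misses }E_0\text{ and meets each of }E_1,\dots,E_k\},$$
so it is valid. The *order* of a valid inequality is the least $k$ such that it is derivable from alternating inequalities of degree at most $k$.

**Lemma 2.** A valid inequality involving $m$ conditional events has order at most $m$. The inequalities derivable from monotonicity are exactly those of order at most 2.

*Proof.* Classify the events $U$ by recording, for each conditional event $X$ involved, whether $U$ meets $X^+$, refutes $X$, or misses $X^+\vee X^-$. The balance is a nonnegative constant on each class. If this constant is positive, some $X$ is refuted, and the class is a box of degree at most $m$.

In particular, monotonicity has order at most 2. Conversely, the alternating inequality of degree 1 is an instance of monotonicity. That of degree 2 has the same quotient as the instance
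$$P\big(E_0|(E_0\vee E_2)\big)\le P\big((E_0\vee E_1)|(E_0\vee E_1\vee E_2)\big).\qquad∎$$

The upper bound in the next result adapts the halving argument of Yannakakis for cliques and independent sets [21]. The lower bound uses a theorem of Erdős [9]: if $n>k$ and $\binom nk(1-2^{-k})^{n-k}<1$, there is a tournament on $n$ vertices in which, for every set $J$ of $k$ vertices, some $v\notin J$ satisfies $j\to v$ for all $j\in J$.

**Theorem 3.** Let $k(n)$ be the largest order of a valid inequality $P(Y)\le\prod_{i=1}^nP(X_i)$ among proper conditional events. Then
$$k(n)\le\lfloor\log_2(n+1)\rfloor+1,$$
and $k(n)>k$ whenever $k\geq1$ and $n\ge k^22^{k+1}$. Hence $k(n)=\log_2n+O(\log\log n)$.

*Proof. Upper bound.* The balance $c$ takes only the values $0$ and $1$, and it vanishes when $U$ meets $Y^+$. Say that $i$ *blocks* $j$ if $X_i^-\subseteq X_j^+$. By Theorem 2(a), every nonempty set $I$ of indices has a member that blocks at least $(|I|-1)/2$ other members. Fix such a member $i(I)$ for each $I$.

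Let $U$ miss $Y^+$. Start with $I=\{1,\dots,n\}$ and, while $I\ne\emptyset$, ask whether $U$ meets $X^-_{i(I)}$.

- If it does not, delete $i(I)$.
- If it does, record $i(I)$, and delete it together with all indices that it blocks.

Each positive answer at least halves $|I|+1$. Hence the recorded indices $i_1,\dots,i_s$ satisfy $2^s\le n+1$.

An unrecorded $X_j$ is not refuted, since $U$ either misses $X_j^-$ or meets $X_j^+$. For $l<s$, the index $i_l$ does not block $i_{l+1}$. So $i_{l+1}$ blocks $i_l$, and $X_{i_l}$ is not refuted either.

If $s\ge1$, then $U$ refutes $Y$, and $c(U)=1$ exactly when $U$ meets $X_{i_s}^+$. If $s=0$, then $c(U)=1$ exactly when $U$ meets $Y^-$. After this last question, the sequences of answers partition $\{c=1\}$ into boxes of degree at most $\lfloor\log_2(n+1)\rfloor+1$.

*Lower bound.* The logarithm of $\binom nk(1-2^{-k})^{n-k}$ is at most $k\log n-(n-k)2^{-k}$. This expression decreases for $n\ge k2^k$, and at $n=k^22^{k+1}$ it equals
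$$k\big[(k+1)\log2+2\log k-2k+2^{-k}\big]<0.$$
So Erdős's tournament exists. Consider (5) for this tournament, with $a=1$.

Every vertex has an outgoing arc, so $U=\bar A_1\vee\dots\vee\bar A_n$ refutes no $X_i$, and $c(U)=1$. Suppose that $c$ is a nonnegative combination of indicators of boxes of degree at most $k$. Then some box with positive coefficient contains $U$.

For each event that the members of this box must meet, choose $j$ such that $\bar A_j$ meets it. Let $J$ be the set of chosen indices. As $|J|\le k$, there is $v\notin J$ with $j\to v$ for all $j\in J$. The event $U'=\bigvee_{j\in J\cup\{v\}}\bar A_j$ is contained in $U$ and lies in the same box, so $c(U')>0$. But $U'$ refutes $X_v$, so $c(U')=0$. This is a contradiction. ∎

**Remark 2.** By Lemma 2 and Theorem 3, for every $m$ there is a valid chain rule that is not derivable from the valid product inequalities with at most $m$ conditional events. Already (6) has order 3. Indeed, if $|J|\le2$ in the argument above, the event $\bigvee_{j\in J}\bar A_j$ itself refutes one of the three factors.

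## 5. The two halves of property P3 in trivalent logics

A *trivalent pair* consists of two maps $\{\mathrm T,\mathrm F,\mathrm V\}^2\to\{\mathrm T,\mathrm F,\mathrm V\}$ which, on $\{\mathrm T,\mathrm F\}^2$, give the ordinary conjunction and the ordinary conditional event. There are $3^{10}$ such pairs.

In this section $A,H,B,K$ are logically independent, $X=A|H$ and $Y=B|K$, and the nine cells are taken as constituents. A pair gives proper conditional events $W=X\wedge Y$ and $Z=Y|X$. We put $x=P(X)$, $\mu=P(Z)$ and $z=P(W)$.

### 5.1. Characterization of the two halves

**Theorem 4.** For every trivalent pair:

(a) $z\le x\mu$ is valid if and only if $W\subseteq X$, $W\subseteq Z$ and $Z^-\subseteq X^+$;

(b) $x\mu\le z$ is valid if and only if $Z^+\subseteq W^+$, $X^+\subseteq W^+\vee Z^-$ and $W^-\subseteq X^-\vee Z^-$.

Assume in addition that $\wedge$ is commutative and that $Y|\Omega=Y$. Then:

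(c) $z\le x\mu$ is valid if and only if $W\subseteq X\wedge_KY$ and $Y|_{dF}X\subseteq Z$;

(d) if $\wedge$ is idempotent and $x\mu\le z$ is valid, then $X\wedge_SY\subseteq W$; and for $W=X\wedge_SY$, the inequality $x\mu\le z$ is valid if and only if $Z\subseteq Y|_CX$.

*Proof.* (a) Apply Theorem 2(a). The alternative $X^-\subseteq Z^+$ fails at the cell FT.

(b) Apply Theorem 2(b). The cell TF lies in $X^+$ but not in $W^+$, so the sequence must begin with $Z$. The cell FT lies in $W^-$ but not in $W^+\vee Z^-$, so $X$ must follow. The conditions of Theorem 2(b) then become the three inclusions.

(c) Assume validity. By (a) and commutativity, $W$ is included in both $X$ and $Y$, hence in $X\wedge_KY$. Moreover, $Z$ agrees with $Y$ on $X^+$ and $Z^-\subseteq X^+$, so $Z^-=\mathrm{TF}$. Thus $Y|_{dF}X\subseteq Z$. The converse follows from monotonicity, since $(\wedge_K,|_{dF})$ satisfies (a).

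(d) As $Z$ is void on TV, the second inclusion in (b) makes $W$ true on TV, and hence on VT. Idempotence makes $W$ void on VV. Thus $X\wedge_SY\subseteq W$.

If $W=X\wedge_SY$, the inclusions in (b) reduce to $Z^+\subseteq\mathrm{TT}\vee\mathrm{VT}$ and $\mathrm{TF}\vee\mathrm{VF}\subseteq Z^-$. These say that $Z\subseteq Y|_CX$. ∎

**Remark 3.** Under the assumptions of (c) and (d), the pairs of de Finetti and of Cooper–Calabrese are the extremal solutions of the two halves of P3. Farrell's pair fails (a) at the cell VF and fails (b) at the cell TV.

### 5.2. The best trivalent approximation

Let $\delta$ be the supremum of $|z-x\mu|$ over all coherent assessments.

**Theorem 5.** For every trivalent pair with a commutative conjunction,
$$\delta\ge\frac{5\sqrt5-11}2\approx0.0902.$$
Equality holds for exactly two such pairs:
$$W=AHBK|(H\vee K),\quad Z=AHBK|(AH\vee\bar HK),$$
$$W=AHBK,\quad Z=AHBK|(AH\vee\bar H).$$
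Four further pairs have $\delta\ge1/4$, and all other pairs with a commutative conjunction have $\delta=1$.

*Proof.* See Appendix A.1. ∎

**Remark 4.** By Theorems 1 and 5, a commutative conjunction always makes one of the ratios $z/(x\mu)$ and $x\mu/z$ unbounded. Commutativity is needed, since the pair $W=ABK|H$, $Z=BK|AH$ satisfies P3.

## 6. Product inequalities for conditional random quantities

### 6.1. Conjunctions on the smaller side

**Definition 3.** A nonempty finite family $\mathcal F$ of conditional events is *compatible* if all its members are true at some common constituent. An event $U$ *refutes* $\mathcal F$ if it refutes the quasi conjunction of some nonempty subfamily. The indicator of this relation is $r_{\mathcal F}(U)$.

Explicitly, $U$ refutes $\mathcal F$ if, for some $S$, it meets $H_S$ and every constituent of $UH_S$ falsifies some $X_i$ with $i\in S$. This is Adams's condition for inconsistency [1], relativized to $U$. For a single conditional event it reduces to Definition 2.

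The key step is that Lemma 1(a) survives as an inequality. The proof uses cyclic shifts, as in Spitzer's treatment of random walks [19], and a factorization familiar from circular codes [5].

**Lemma 3.** For every compatible family $\mathcal F$ and every positive $p$,
$$-\log\mathbb P[\mathscr C(\mathcal F)]\ \ge\ \sum_{n\ge1}\frac1n\,\mathbb E[r_{\mathcal F}(U_n)].$$

*Proof.* Call a finite word of constituents *good* if no $X_i$ is false at the first letter at which it is not void. The empty word is good. Prefixes of good words are good, and so are concatenations of good words.

The set of letters of a good word does not refute $\mathcal F$. Indeed, if it meets $H_S$, then the first letter lying in $H_S$ falsifies no $X_i$ with $i\in S$.

*Step 1: the prevision as a limit.* Let $q_n$ be the probability that $\omega_1\cdots\omega_n$ is good. Consider, for each $S$, the probability that every $X_i$ with $i\in S$ is true at its first non-void trial. Conditioning on the first trial in $H_S$ shows that these probabilities satisfy (1). This is the known product-space representation (see [16]). Hence $q_n\to\mathbb P[\mathscr C(\mathcal F)]$. With $G(s)=\sum_{n\ge0}q_ns^n$, Abel's theorem gives
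$$\lim_{s\uparrow1}(1-s)G(s)=\mathbb P[\mathscr C(\mathcal F)].\tag{7}$$

*Step 2: factorization.* Call a nonempty good word *prime* if it has no shorter nonempty good suffix. Every good word is a concatenation of primes in exactly one way. Indeed, the last factor must be its shortest nonempty good suffix, and the remaining prefix is good.

Let $I(s)=\sum_vp(v)s^{|v|}$, where $v$ runs over the primes and $p(v)$ is the product of the probabilities of its letters. For $0\le s<1$ we have $G(s)=\sum_{k\ge0}I(s)^k<\infty$. Put $\varphi(w)=1/k$ if $w$ is good with $k\geq1$ prime factors, and $\varphi(w)=0$ if $w$ is not good. Then
$$\log G(s)=\sum_{k\ge1}\frac{I(s)^k}k=\sum_{n\ge1}s^n\,\mathbb E[\varphi(\omega_1\cdots\omega_n)].\tag{8}$$

*Step 3: cyclic shifts.* Let $w=uv$ be good, of length $n$, with $k$ prime factors. If $vu$ is also good, then $u$ and $v$ are good, being prefixes of good words. By uniqueness of the factorization, the cut falls between prime factors of $w$. Conversely, every such cut gives a good word with $k$ prime factors.

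So exactly $k$ of the $n$ cyclic shifts of $w$, counted by position, are good, and the values of $\varphi$ on the shifts sum to $1$. For an arbitrary word this sum is therefore $0$ or $1$, and it is $0$ when the set of letters refutes $\mathcal F$. All shifts of $\omega_1\cdots\omega_n$ have the same distribution, so
$$n\,\mathbb E[\varphi(\omega_1\cdots\omega_n)]\le1-\mathbb E[r_{\mathcal F}(U_n)].$$
Substituting in (8) gives
$$\log[(1-s)G(s)]\le-\sum_{n\geq1}\frac{s^n}n\,\mathbb E[r_{\mathcal F}(U_n)].$$
Now let $s\uparrow1$ and use (7). ∎

**Theorem 6.** Let $\mathcal F_1,\dots,\mathcal F_m$ be compatible families, let the $Y_j$ be finitely many conditional events, and let $a_i,b_j>0$. For the inequality
$$\prod_i\mathbb P[\mathscr C(\mathcal F_i)]^{a_i}\le\prod_jP(Y_j)^{b_j},$$
the following are equivalent:

(i) it is valid;

(ii) it is valid up to a constant;

(iii) $\sum_ia_i\,r_{\mathcal F_i}(U)\ge\sum_jb_j\,r_{Y_j}(U)$ for every event $U$.

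*Proof.* Lemmas 1(a) and 3 show that (iii) implies (i), which implies (ii). By Lemma 1(b), (ii) implies (iii) once we show that, for a compatible $\mathcal F$ and under $p_{U,\varepsilon}$,
$$\mathbb P[\mathscr C(\mathcal F)]\ge|\Omega|^{-|\mathcal F|}\,\varepsilon^{r_{\mathcal F}(U)}.$$

Let $t$ be a constituent at which all members of $\mathcal F$ are true. Its term in (1) is at least $\varepsilon/|\Omega|$, which settles the case $r_{\mathcal F}(U)=1$.

Suppose that $r_{\mathcal F}(U)=0$. We prove $x_S\ge|\Omega|^{-|S|}$ by induction on $|S|$. Let $S\neq\emptyset$. If $U$ misses $H_S$, the term of $t$ is at least $1/|\Omega|$. Otherwise some $\omega\in UH_S$ falsifies no $X_i$ with $i\in S$. Then $x_S\ge x_{S(\omega)}/|\Omega|$, and $S(\omega)$ is a proper subset of $S$. ∎

### 6.2. Iterated conditionals

Consider product inequalities whose factors may also be probabilities or previsions of iterated conditionals $Y|_iX$, with $\{X,Y\}$ compatible. We restrict attention to assessments that give these antecedents $X$ positive probability.

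For $i\in\{C,dF,F\}$ the factor is a conditional event. For $i\in\{K,L,B,S\}$, count it in the balance by $r_{X\wedge_iY}-r_X$. For $i=gs$, count it by $r_{\{X,Y\}}-r_X$. Clearing denominators by (2) and applying Theorem 6, we obtain the following.

**Corollary 1.** If $|_{gs}$ occurs only on the smaller side, such an inequality is valid if and only if its balance is nonnegative. This is also equivalent to validity up to a constant.

There is a single strongest product bound for $|_{gs}$. By a *monomial* we mean a finite product of real powers of conditional probabilities.

**Corollary 2.** Let $X=A|H$ and $Y=B|K$ with $AHBK\ne\emptyset$, and put
$$X'=(AH\vee\bar HBK)|(H\vee\bar HBK),\qquad Y'=(BK\vee AH\bar K)|(K\vee AH\bar K).$$
For every positive distribution,
$$\mathbb P(Y|_{gs}X)\le\mu^*:=\frac{P(X\wedge_SY)\,P(Y)}{P(X')\,P(Y')}.$$
Moreover, if $N$ is a monomial and $\mathbb P(Y|_{gs}X)/N$ is bounded on positive distributions, then $\mu^*\le N$ on all of them.

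*Proof.* We claim that
$$r_{\{X,Y\}}=r_{X\wedge_SY}+(r_X-r_{X'})+(r_Y-r_{Y'}).$$
The second summand indicates that $U$ refutes $X$ and meets VT. The third indicates that $U$ refutes $Y$ and meets TV.

If $U$ meets VT, it refutes neither $Y$ nor $X\wedge_SY$, and both sides equal $r_X(U)$. The case in which $U$ meets TV is symmetric. If $U$ misses both cells and refutes $X$ or $Y$, then it refutes $X\wedge_SY$. So in this last case both sides equal $r_{X\wedge_SY}(U)$.

Thus $\mathbb P(Y|_{gs}X)$ and $\mu^*$ contribute the same function to any balance. Both assertions follow from Corollary 1. ∎

### 6.3. The restrictions in Theorem 6 are needed

**Example 2 (incompatible conjuncts).** Let $E_1,E_2,E_3$ be a partition, with probabilities $p_1,p_2,p_3$. Put $X=E_1|(E_1\vee E_3)$ and $Y=E_2|(E_2\vee E_3)$, with probabilities $x$ and $y$. By (1),
$$\mathbb P(X\wedge_{gs}Y)=p_1y+p_2x=xy\,(1+p_3).$$
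So $\mathbb P(X\wedge_{gs}Y)\le Mxy$ is valid exactly for $M\ge2$.

**Example 3 (a conjunction on the larger side).** Take eight constituents $s_1,s_2,a_1,a_2,a_3,f_1,f_2,t$, and let $\mathcal F$ be the following compatible family.

| | $X_1$ | $X_2$ | $X_3$ | $X_4$ | $X_5$ |
|---|---|---|---|---|---|
| true on | $s_1,s_2,t$ | $a_1,t$ | $a_2,t$ | $s_2,a_3,t$ | $s_1,a_3,t$ |
| false on | $a_1$ | $a_2$ | $a_3$ | $f_1$ | $f_2$ |

Using the same letters for the probabilities of the constituents, consider the monomial
$$N=\frac{s_1s_2}{s_1+s_2}\cdot\frac{a_1a_2a_3}{(1-f_1)^3(1-f_2)^3}.$$
The inequality $N\le M\,\mathbb P[\mathscr C(\mathcal F)]$ holds on all positive distributions for $M=8$, but not for any $M<2$. The verification is in Appendix A.2.

## 7. Conclusions

We asked which product inequalities coherence imposes on basic and iterated conditionals. For conditional events, and for seven of the eight iterated conditionals of [6], they are decided by counting refutations, under the assumptions of Section 6.2. The same count decides the upper bounds for the eighth. In the table, each iterated conditional is taken with its own conjunction. The first two rows assume logical independence and agree with [6].

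| | $C$ | $dF$ | $F$ | $K,L,B,S$ | $gs$ |
|---|---|---|---|---|---|
| $z\le x\mu$ | no | yes | no | yes | yes |
| $x\mu\le z$ | yes | no | no | yes | yes |
| constants removable when it is on the smaller side | yes | yes | yes | yes | yes |
| constants removable when it is on the larger side | yes | yes | yes | yes | open |

The failure of P3 found in [6] extends to every trivalent pair with a commutative conjunction, and the smallest possible worst-case error is $(5\sqrt5-11)/2$. The upper half of P3 belongs to a family of chain rules whose worst-case order grows logarithmically with the number of factors.

We have not settled the last entry of the table. Example 3 shows that a constant may be needed in a lower bound for a compatible conjunction of five conditionals. We do not know whether this can happen with two.

## Appendix A

### A.1. Proof of Theorem 5

Assume $\delta<1$. Order the cells, give the $j$-th cell weight $\varepsilon^j$, and let $\varepsilon\to0$. In the resulting coherent assessment, a conditional event has probability $1$ or $0$ according to its first non-void value. Hence $z=x\mu$ for every ordering.

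Put an arbitrary cell first. Follow it by TT, or by TF, or by FT and then TT, ignoring repetitions. The void entries of $(X,Z,W)$ at the first cell are then replaced by the corresponding entries of $(1,1,1)$, $(1,0,0)$ or $(0,1,0)$, respectively. The three equations $z=x\mu$ give the following rules at every cell.

- If $W$ is true, then $X$ and $Z$ are true, by the second and third orderings.
- If $W$ is false, then $X$ or $Z$ is false, by the first ordering.
- If $W$ is void, then neither $X$ nor $Z$ is false, by the first ordering. The second then makes $Z$ void, and the third makes $X$ void.

So $W$ is not true on VT and not void on TV. By commutativity it is false on both, and hence so is $Z$. Also $W$ is false on FV, hence on VF, so $Z$ is false on VF. On VV, either $W$ and $Z$ are both void or they are both false. Only the value of $Z$ on FV remains free. This leaves six pairs.

If $Z$ is false on FV, masses $1/2$ on TT and FV give $x=\mu=z=1/2$. If $Z$ is true on FV, masses $1/2$ on TF and FV give $x=\mu=1/2$ and $z=0$. So these four pairs have $\delta\ge1/4$.

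If $Z$ is void on FV, we obtain the two pairs in the statement. For a positive $p$, put $t=p(\mathrm{TT})$, $a=p(\mathrm{TF}\vee\mathrm{TV})$, $b=p(X^-)$ and $d=p(\bar HW^-)$. Then
$$x=\frac{t+a}{t+a+b},\qquad\mu=\frac t{t+a+d},\qquad z=\frac t{t+a+b+d}.$$
It follows that $z\ge x\mu$ and
$$\frac1z-\frac1\mu=\frac bt\ge\frac b{t+a}=\frac1x-1.$$
With $s=\sqrt{x\mu}$ we get $1/z\ge2/s-1$, and therefore
$$0\le z-x\mu\le\frac s{2-s}-s^2.$$
The upper bound is attained for every $s\in(0,1)$ by taking $a=0$ and $b=d$.

The right side vanishes at $s=0$ and $s=1$. Its only critical point in $(0,1)$ solves $s(2-s)^2=1$, that is, $s=(3-\sqrt5)/2$. Its value there is $(5\sqrt5-11)/2$. ∎

### A.2. Verification of Example 3

Iterating (1) writes the prevision as a sum over sequences of constituents. The sequences $s_1a_1a_2a_3$ and $s_2a_1a_2a_3$ contribute at least
$$\frac{s_1a_1a_2a_3}{(1-f_2)^3}\qquad\text{and}\qquad\frac{s_2a_1a_2a_3}{(1-f_1)^3},$$
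respectively. We have $s_1s_2/(s_1+s_2)\le\min\{s_1,s_2\}$ and $\max\{1-f_1,1-f_2\}\ge1/2$. Hence $N\le8\,\mathbb P[\mathscr C(\mathcal F)]$.

Now take $a_1=a_2=a_3=\varepsilon$, $s_1=s_2=\varepsilon^4$, $t=\varepsilon^8$ and $f_1=f_2$. As $\varepsilon\to0$, each of the two sequences contributes $(8+o(1))\varepsilon^7$.

Any other sequence either begins with $t$, or begins with some $s_i$ and first departs from $s_ia_1a_2a_3$ by choosing $t$ or $s_{3-i}$. At that step $f_i$ still belongs to the conditioning event, so every such sequence contributes $O(\varepsilon^8)$.

Thus $\mathbb P[\mathscr C(\mathcal F)]\sim16\varepsilon^7$, whereas $N\sim32\varepsilon^7$. ∎
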